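# A Telescoping Proof of the Error Bounds for Pairwise Perturbation in Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise perturbation, due to Ma and Solomonik, speeds up alternating least squares for CP and Tucker decomposition by reusing contractions formed with earlier factor matrices. We derive its error bounds from one telescoping sum. Applied twice, this sum expresses the error exactly, with one term for each pair of modes. For Tucker decomposition, every term has norm at most $\epsilon^2$ times that of the input tensor, where $\epsilon$ bounds the change in the factors. The spectral norm, Frobenius norm and condition number bounds all follow from this estimate. No higher-order terms are neglected, and the residual hypothesis is weakened.

## 1. Introduction

CP and Tucker decompositions represent a tensor by one factor matrix per mode and are usually computed by alternating least squares (ALS) [6]. The expensive step of ALS contracts the input tensor with all factors but one. *Pairwise perturbation* (PP) [7] replaces this contraction by its linearization about an earlier iterate. A communication-efficient parallel version is given in [8].

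Ma and Solomonik [7] prove two kinds of error bound for an order $N$ tensor whose factors have moved by at most $\epsilon$. The first kind concerns the update that a change in one factor induces in the subproblem for another. Its error is $O(N\epsilon)$, and smaller when a second-order correction is included [7, Theorems 4.1, 4.3, 4.4]. The second kind concerns the whole contraction. For Tucker decomposition, its relative spectral norm error is $O(\epsilon^2)$ whenever the relative residual is at most $1/3$ [7, Theorem 4.6]. We regard this as the main theorem. It has a Frobenius norm counterpart [7, Theorem 4.9] and two variants involving a tensor condition number [7, Appendix]. Since [7] does not single out one theorem, we prove them all. We know of no proofs of these results other than the original ones.

The original proof of the main theorem expands the error over subsets of modes and keeps the second-order terms. It then splits the input into a Tucker part and a residual. Using a norm invariance lemma for the core, it follows both parts through intermediates with three uncontracted modes. The other three bounds of the second kind are derived separately, also to leading order.

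In Section 3, we stop the expansion as soon as two perturbations have appeared, and leave the current factors in the remaining modes. The error is then *exactly* a sum of $\binom{N-1}{2}$ terms. Old and current Tucker factors both have norm one, so each term is bounded immediately. The higher-order terms, the three-mode intermediates and the invariance lemma are no longer needed. Neither is the submultiplicativity of the tensor condition number. For the update bounds, whose original proofs are already short, the gain is smaller: a geometric sum replaces the sum over subsets.

Section 4 gives the resulting bounds. Under the hypothesis of the main theorem, the relative error is at most $3\binom{N-1}{2}\epsilon^2$ for every $\epsilon$, compared with $5\binom N2\epsilon^2$ to leading order in [7]. For the least squares core, any relative residual below one suffices. Section 5 gives examples on sharpness, and the appendix treats the condition number bounds.

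The tools are classical. Telescoping is the usual way to compare two products, and bounds of the form $(1+\epsilon)^m-1$ are standard in rounding error analysis [4, Chapter 3]. Telescoping twice to reach second order appears, for example, in [3, Lemma 7 and its application]. The averaging step in Theorem 4.5 is that of [7, Lemmas 4.7 and 4.8]. Our contribution is to base the whole analysis of PP on the exact pairwise formula. No result from the references is used in the proofs.

## 2. Background

We fix notation, prove the one norm inequality that we need, and recall the two decompositions.

### 2.1. Notation and Definitions

The input is a nonzero tensor $\mathcal X\in\mathbb R^{s_1\times\cdots\times s_N}$ with $N\ge3$. The product $\mathcal T\times_n B$ multiplies each mode-$n$ fiber of $\mathcal T$ by the matrix $B$. Given a list of distinct modes $n_1,\dots,n_m$, we write

$$
\mathcal T[B]=\mathcal T[B_1,\dots,B_m]=\mathcal T\times_{n_1}B_1^T\cdots\times_{n_m}B_m^T .
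$$

This expression is linear in $\mathcal T$ and in each $B_j$. Vectors count as one-column matrices, and the resulting modes of size one are dropped. The symbols $B_{<j}$, $B_{>j}$ and $B_{(i,j)}$ denote the sublists with indices below $j$, above $j$, and strictly between $i$ and $j$. The outer product is denoted by $\circ$.

### 2.2. Tensor Norms

The Frobenius norm $\|\mathcal T\|_F$ is the Euclidean norm of the entries. The spectral norm $\|\mathcal T\|_2$ is the maximum of $|\mathcal T[x]|$ over choices of one unit vector in every mode. Both reduce to the Euclidean norm on vectors. A statement written with $\|\cdot\|$ holds for either norm, used consistently.

**Lemma 2.1.** $\ \|\mathcal T[B_1,\dots,B_m]\|\le\|\mathcal T\|\,\|B_1\|_2\cdots\|B_m\|_2$.

*Proof.* It suffices to treat one matrix $B$. For the Frobenius norm, each fiber is multiplied by $B^T$. For the spectral norm, the unit vector $x$ in that mode is replaced by $Bx$, which has length at most $\|B\|_2$. ∎

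### 2.3. CP Decomposition with ALS

A CP decomposition approximates $\mathcal X$ by $\sum_{k=1}^R a_k^{(1)}\circ\cdots\circ a_k^{(N)}$, where $a_k^{(i)}$ is column $k$ of the factor $A^{(i)}$. To update $A^{(n)}$, ALS needs the matrix $M^{(n)}$ (the MTTKRP). Its $k$th column $m_k^{(n)}$ is the contraction of $\mathcal X$ with $a_k^{(i)}$ in every mode $i\ne n$.

### 2.4. Tucker Decomposition with ALS

A Tucker decomposition has the form $\mathcal Z=\mathcal G\times_1A^{(1)}\cdots\times_NA^{(N)}$. The factors $A^{(i)}\in\mathbb R^{s_i\times R_i}$ have orthonormal columns at every iteration. To update $A^{(n)}$, ALS needs the tensor $\mathcal Y^{(n)}$ (the TTMc), obtained by multiplying $\mathcal X$ by $A^{(i)T}$ in every mode $i\ne n$.

For given factors, the orthogonal projection onto the tensors of this form is

$$
\Pi\mathcal T=\mathcal T\times_1\big(A^{(1)}A^{(1)T}\big)\cdots\times_N\big(A^{(N)}A^{(N)T}\big).
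$$

The least squares core gives $\mathcal Z=\Pi\mathcal X$. By Lemma 2.1, $\Pi$ increases neither norm.

The *interlaced HOSVD* [9] starts from $\mathcal W_0=\mathcal X$ and sets $\mathcal W_i=\mathcal W_{i-1}\times_iU_i^T$. Here $U_i$ holds $R_i$ leading left singular vectors of the mode-$i$ unfolding of $\mathcal W_{i-1}$. The result has factors $U_i$ and core $\mathcal W_N$. The classical HOSVD [1] instead takes every $U_i$ from an unfolding of $\mathcal X$.

## 3. Pairwise Perturbation Algorithms

Let $A_p^{(i)}$ be the factors at the time the PP operators were built, and let $dA^{(i)}=A^{(i)}-A_p^{(i)}$. Along a given list of modes, we write $A_j$, $P_j$ and $D_j=A_j-P_j$ for the current factor, the old factor and their difference. For single columns we write $a_j$, $p_j$ and $d_j$.

### 3.1. Pairwise Perturbation for Order Three Tensors

For $N=3$, PP replaces $\mathcal X[A_1,A_2]$ by

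$$
\mathcal X[P_1,P_2]+\mathcal X[D_1,P_2]+\mathcal X[P_1,D_2].
$$

As observed in [7], the error is the single term $\mathcal X[D_1,D_2]$. We show next that in every order there is exactly one such term per pair of contracted modes.

### 3.2. General Pairwise Perturbation

List the $N-1$ modes other than $n$. The exact TTMc and its PP approximation are

$$
\mathcal Y^{(n)}=\mathcal X[A],\qquad
\tilde{\mathcal Y}^{(n)}=\mathcal X[P]+\sum_i\mathcal X[P_{<i},D_i,P_{>i}].\tag{3.1}
$$

With the $k$th columns in place of the matrices, the same formulas give $m_k^{(n)}$ and its uncorrected approximation $\tilde m_k^{(n)}$.

**Lemma 3.1.** For any tensor $\mathcal T$, any list of modes, and any matrices $A_j=P_j+D_j$ of matching sizes,

$$
\mathcal T[A]-\mathcal T[P]=\sum_j\mathcal T[P_{<j},D_j,A_{>j}],\tag{3.2}
$$

$$
\mathcal T[A]-\mathcal T[P]-\sum_i\mathcal T[P_{<i},D_i,P_{>i}]
=\sum_{i<j}\mathcal T[P_{<i},D_i,P_{(i,j)},D_j,A_{>j}].\tag{3.3}
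$$

*Proof.* The $j$th term of (3.2) equals $\mathcal T[P_{<j},A_j,A_{>j}]-\mathcal T[P_{<j},P_j,A_{>j}]$, so the sum telescopes. By (3.2), the left side of (3.3) is

$$
\sum_i\big(\mathcal T[P_{<i},D_i,A_{>i}]-\mathcal T[P_{<i},D_i,P_{>i}]\big).
$$

Apply (3.2) to each difference, in the positions after $i$. ∎

## 4. Error Analysis

Each bound below comes from applying Lemma 2.1 to the terms of Lemma 3.1. The main theorem, Theorem 4.4, depends only on these two lemmas.

### 4.1. CP-ALS

Suppose that column $k$ of $A^{(N)}$ changes by $\delta a_k^{(N)}$, and consider the induced update to $m_k^{(1)}$. Any other pair of modes is handled by relabeling. Let $\mathcal Z$ be the current CP approximation, and put

$$
\hat{\mathcal T}=\mathcal X\times_N\delta a_k^{(N)T},\qquad
\hat{\mathcal P}=\mathcal Z\times_N\delta a_k^{(N)T}.
$$

List the $m=N-2$ modes $2,\dots,N-1$, with $k$th columns $a_j=p_j+d_j$. The exact update, the PP update, and the PP update with second-order correction, as analyzed in [7, Theorems 4.1 and 4.3], are

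$$
h=\hat{\mathcal T}[a],\qquad
\tilde h=\hat{\mathcal T}[p],\qquad
\tilde h_c=\hat{\mathcal T}[p]+\sum_i\hat{\mathcal P}[a_{<i},d_i,a_{>i}].
$$

**Theorem 4.1.** Suppose that $\|d_j\|_2\le\epsilon\|a_j\|_2$ for all $j$. Let $w=\prod_j\|a_j\|_2$ and $\gamma=(1+\epsilon)^m-1$. Then

$$
\|\tilde h-h\|_2\le\gamma\,\|\hat{\mathcal T}\|_2\,w,\tag{4.1}
$$

$$
\|\tilde h_c-h\|_2\le m\epsilon\,\|\hat{\mathcal P}-\hat{\mathcal T}\|_2\,w+(\gamma-m\epsilon)\,\|\hat{\mathcal T}\|_2\,w.\tag{4.2}
$$

*Proof.* Since $\|p_j\|_2\le(1+\epsilon)\|a_j\|_2$, the $j$th term of (3.2) has norm at most $\epsilon(1+\epsilon)^{j-1}\|\hat{\mathcal T}\|_2w$. Summing gives (4.1).

Exchanging $a$ and $p$ in (3.3), which replaces $d$ by $-d$, gives

$$
\tilde h_c-h=\sum_i(\hat{\mathcal P}-\hat{\mathcal T})[a_{<i},d_i,a_{>i}]
+\sum_{i<j}\hat{\mathcal T}[a_{<i},d_i,a_{(i,j)},d_j,p_{>j}].
$$

This yields (4.2), because

$$
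\sum_{i<j}\epsilon^2(1+\epsilon)^{m-j}=\sum_i\epsilon\big((1+\epsilon)^{m-i}-1\big)=\gamma-m\epsilon.\qquad∎
$$

With $x=m\epsilon$, we have $\gamma\le xe^x$ and $\gamma-x\le x^2e^x/2$. These are the factors $O(N\epsilon)$ and $O((N\epsilon)^2)$ of [7] whenever $N\epsilon$ is bounded, in particular for fixed $N$ and all $\epsilon<1$. The bounds of [7] must be read in this way, since (4.1) and (4.2) can hold with equality (Section 5).

The next statement is [7, Corollary 4.2]. For a matrix $K$, let $\kappa(K)=\|K\|_2/\min_{\|x\|_2=1}\|Kx\|_2$.

**Corollary 4.2.** If in addition $N=3$, $a_1\ne0$ and $\kappa(\hat{\mathcal T})<\infty$, then $\|\tilde h-h\|_2/\|h\|_2\le\kappa(\hat{\mathcal T})\,\epsilon$.

*Proof.* Here $\gamma=\epsilon$, and $h=\hat{\mathcal T}a_1$ has norm at least $\|\hat{\mathcal T}\|_2\|a_1\|_2/\kappa(\hat{\mathcal T})$. ∎

### 4.2. Tucker-ALS

A change $\delta A^{(N)}$ induces an update to $\mathcal Y^{(1)}$. Its fiber with indices $(i_2,\dots,i_N)$ is $\hat{\mathcal T}[a]$, where now $\hat{\mathcal T}=\mathcal X\times_N\delta a_{i_N}^{(N)T}$ and $a=(a^{(2)}_{i_2},\dots,a^{(N-1)}_{i_{N-1}})$. PP computes $\hat{\mathcal T}[p]$ from the corresponding old columns. The following gives [7, Theorem 4.4].

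**Theorem 4.3.** If $\|d_j\|_2\le\epsilon$ for all $j$, then $\|\hat{\mathcal T}[p]-\hat{\mathcal T}[a]\|_2\le(N-2)\,\epsilon\,\|\hat{\mathcal T}\|_2$.

*Proof.* All $a_j$ and $p_j$ are unit vectors, so each term of (3.2) has norm at most $\epsilon\|\hat{\mathcal T}\|_2$. ∎

We now prove the main theorem. The statement of [7, Theorem 4.6] follows from (4.4) in the spectral norm with $r=1/3$.

**Theorem 4.4.** Suppose that $\|dA^{(i)}\|_2\le\epsilon$ for all $i\ne n$. Then, in either norm,

$$
\|\tilde{\mathcal Y}^{(n)}-\mathcal Y^{(n)}\|\le\binom{N-1}2\epsilon^2\|\mathcal X\|
\qquad\text{and}\qquad
\|\mathcal Y^{(n)}\|\ge\|\Pi\mathcal X\|.\tag{4.3}
$$

Let $\mathcal Z$ be a Tucker decomposition with the current factors and any core. If $\|\mathcal X-\mathcal Z\|\le r\|\mathcal X\|$ with $r<1/2$, then

$$
\frac{\|\tilde{\mathcal Y}^{(n)}-\mathcal Y^{(n)}\|}{\|\mathcal Y^{(n)}\|}\le\binom{N-1}2\frac{\epsilon^2}{1-2r}.\tag{4.4}
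$$

For the least squares core, $r<1$ suffices, and $1-2r$ may be replaced by $1-r$.

*Proof.* By (3.1), the error $\mathcal Y^{(n)}-\tilde{\mathcal Y}^{(n)}$ is the right side of (3.3) with $\mathcal T=\mathcal X$. Each of its $\binom{N-1}2$ terms has two factors of norm at most $\epsilon$, and its other factors have norm one. The tensor $\Pi\mathcal X$ is obtained by multiplying $\mathcal Y^{(n)}$ by matrices of norm one, namely $A^{(n)}A^{(n)T}$ in mode $n$ and $A^{(i)}$ in each other mode. Lemma 2.1 therefore gives both parts of (4.3).

Since $\Pi\mathcal X=\mathcal Z+\Pi(\mathcal X-\mathcal Z)$,

$$
\|\Pi\mathcal X\|\ge\|\mathcal Z\|-r\|\mathcal X\|\ge(1-2r)\|\mathcal X\|.
$$

For the least squares core, $\|\Pi\mathcal X\|=\|\mathcal Z\|\ge(1-r)\|\mathcal X\|$. ∎

Thus the residual is needed only to bound the denominator. The equality of the spectral norms of a Tucker tensor and its core ([5], [7, Lemma 4.5]) plays no role.

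A different lower bound on $\|\Pi\mathcal X\|$ gives [7, Theorem 4.9]. As in the proof given there, the HOSVD is the interlaced one. Section 5 shows that the classical one would not suffice.

**Theorem 4.5.** Suppose that $\|dA^{(i)}\|_2\le\epsilon$ for all $i\ne n$, which holds if $\|dA^{(i)}\|_F\le\epsilon$. Suppose also that the Frobenius residual of the current decomposition is at most that of the interlaced HOSVD. Then

$$
\frac{\|\tilde{\mathcal Y}^{(n)}-\mathcal Y^{(n)}\|_F}{\|\mathcal Y^{(n)}\|_F}\le\binom{N-1}2\epsilon^2\prod_{i=1}^N\Big(\frac{s_i}{R_i}\Big)^{1/2}.
$$

When all $s_i=s$ and $R_i=R$, the product is $(s/R)^{N/2}$.

*Proof.* Step $i$ of the interlaced HOSVD keeps the largest $R_i$ of $s_i$ squared singular values, counting zeros. Hence $\|\mathcal W_N\|_F^2\ge\|\mathcal X\|_F^2\prod_i(R_i/s_i)$. By Pythagoras, the squared residual of the HOSVD is $\|\mathcal X\|_F^2-\|\mathcal W_N\|_F^2$, and that of the current decomposition is at least $\|\mathcal X\|_F^2-\|\Pi\mathcal X\|_F^2$. So $\|\Pi\mathcal X\|_F\ge\|\mathcal W_N\|_F$, and (4.3) gives the claim. ∎

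## 5. Examples

The following examples show the limits of the statements above. None is needed for the proofs.

1. **Rank-one tensors.** Take $\mathcal X=\mathcal Z=e\circ\cdots\circ e$ for a unit vector $e$, with $a_j=e$, $p_j=(1+\epsilon)e$ and $\delta a_k^{(N)}=te$, $t>0$. Then $\|\hat{\mathcal T}\|_2=t$, $\tilde h-h=\gamma te$ and $\tilde h_c-h=(\gamma-m\epsilon)te$. Both bounds of Theorem 4.1 are attained.

2. **Complex multiplication.** Identify $\mathbb R^2$ with $\mathbb C$, and define $\mathcal X$ by $\mathcal X[z_2,\dots,z_N]=z_2\cdots z_N$. This is an order $N$ version of the $2\times2\times2$ example in the appendix of [7]. Let every $A^{(i)}$ be the identity, so that the least squares residual is zero. Let every $A_p^{(i)}$ be multiplication by a unit complex number $\omega$, so that $\epsilon=|1-\omega|$. By (3.3), the relative error of $\tilde{\mathcal Y}^{(1)}$ in either norm is
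$$
\epsilon^2\,\Big|\sum_{1\le i<j\le N-1}\omega^{j-2}\Big|.
$$
Letting $\omega\to1$ shows that the constant $\binom{N-1}2$ in Theorem 4.4 cannot be lowered.

3. **A vanishing core.** In $\mathbb R^{4\times4\times4}$, take
$$
\mathcal X=\sum_{k=2}^4\big(e_1\circ e_k\circ e_k+e_k\circ e_1\circ e_k+e_k\circ e_k\circ e_1\big).
$$
Every unfolding has Gram matrix $\operatorname{diag}(3,2,2,2)$. The classical HOSVD with ranks one therefore selects $A^{(i)}=e_1$, and then $\mathcal Y^{(1)}=0$ and $\Pi\mathcal X=0$. With $A_p^{(i)}=e_1\cos\theta+e_2\sin\theta$, the error $\mathcal X[D_1,D_2]$ has first entry $\sin^2\theta$. No relative bound holds, however small $\theta\ne0$ is. So Theorem 4.4 does not extend to $r=1$, and Theorem 4.5 does not extend to the classical HOSVD. Sparse symmetric tensors of a similar kind are used in [2] to exhibit the worst case of the HOSVD.

## 6. Conclusion

The linearization error of pairwise perturbation is exactly a sum over pairs of modes. Bounding this sum and its first-order analogue term by term recovers the error bounds of [7], with explicit constants and no smallness assumption on the perturbation. Like the original results, these bounds concern a single contraction or update. They do not address how errors accumulate over many approximate sweeps.

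## References

[1] L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 21(4):1253–1278, 2000.

[2] M. Fahrbach and M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693, 2025.

[3] J. Helsen, J. J. Wallman, S. T. Flammia, and S. Wehner. Multi-qubit randomized benchmarking using few samples. arXiv:1701.04299, 2017.

[4] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

[5] B. Jiang, F. Yang, and S. Zhang. Tensor and its Tucker core: the invariance relationships. *Numer. Linear Algebra Appl.*, 24:e2086, 2017.

[6] T. G. Kolda and B. W. Bader. Tensor decompositions and applications. *SIAM Review*, 51(3):455–500, 2009.

[7] L. Ma and E. Solomonik. Accelerating alternating least squares for tensor decomposition by pairwise perturbation. arXiv:1811.10573; *Numer. Linear Algebra Appl.*, e2431, 2022. Statement numbers refer to the arXiv revision that includes the error bound for the second-order correction.

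[8] L. Ma and E. Solomonik. Efficient parallel CP decomposition with pairwise perturbation and multi-sweep dimension tree. arXiv:2010.12056, 2020.

[9] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen. A new truncation strategy for the higher-order singular value decomposition. *SIAM J. Sci. Comput.*, 34(2):A1027–A1052, 2012.

## Appendix: Bounds in Terms of the Tensor Condition Number

Let $\mu$ be the minimum of $\|\mathcal X[x]\|_2$ over unit vectors in modes $2,\dots,N$. The condition number defined in [7] is $\kappa(\mathcal X)=\|\mathcal X\|_2/\mu$. The two bounds in the appendix of [7] are vacuous when $\mu=0$, so we assume $\mu>0$.

**Theorem A.1.** Suppose that $s_n=\max_is_i$.

(a) For CP decomposition, if $a_k^{(i)}\ne0$ and $\|da_k^{(i)}\|_2\le\epsilon\|a_k^{(i)}\|_2$ for all $i\ne n$, then

$$
\frac{\|\tilde m_k^{(n)}-m_k^{(n)}\|_2}{\|m_k^{(n)}\|_2}\le\binom{N-1}2(1+\epsilon)^{N-3}\epsilon^2\,\kappa(\mathcal X).
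$$

(b) For Tucker decomposition, if $\|dA^{(i)}\|_2\le\epsilon$ for all $i\ne n$, then

$$
\frac{\|\tilde{\mathcal Y}^{(n)}-\mathcal Y^{(n)}\|_2}{\|\mathcal Y^{(n)}\|_2}\le\binom{N-1}2\epsilon^2\,\kappa(\mathcal X).
$$

*Proof.* We first check that $\|\mathcal X[x]\|_2\ge\mu$ for unit vectors in the modes other than $n$. For $n=1$ this is the definition. Otherwise, contract all modes except $1$ and $n$ to obtain an $s_1\times s_n$ matrix $K$ with $\|Ky\|_2\ge\mu\|y\|_2$ for all $y$. Since $K$ is injective and $s_n\ge s_1$, it is square. Hence $K^T$ satisfies the same lower bound, as required.

(a) Put $w=\prod_{i\ne n}\|a_k^{(i)}\|_2$. The denominator is at least $\mu w$. Each term of (3.3) contains two perturbations and at most $N-3$ old columns, so its norm is at most $\epsilon^2(1+\epsilon)^{N-3}\|\mathcal X\|_2w$.

(b) Every mode-$n$ fiber of $\mathcal Y^{(n)}$ is a contraction of $\mathcal X$ with unit vectors, so $\|\mathcal Y^{(n)}\|_2\ge\mu$. The first inequality of (4.3) completes the proof. ∎
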